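# Exponentially Many Edge Inequalities and Small Symmetric Formulations Leave a Gap of Two for the Black and White Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *Black and White Traveling Salesman Problem* (BWTSP), a tour through $n$ vertices may contain at most $Q$ white vertices between consecutive black ones. This article shows how far its linear relaxations can be strengthened. Take all valid inequalities of the Traveling Salesman Problem, any $C^n$ further valid inequalities in the edge variables, and any extended formulation of size $2^{o(n)}$ that is symmetric in the white vertices, all chosen independently of the distances. For every $C$ and $\varepsilon>0$, there is a fixed $Q$ for which the optimum is still at least $2-\varepsilon$ times the resulting bound on arbitrarily large instances in the Euclidean plane. If $Q$ may grow, even $n^{\Omega(n)}$ edge inequalities do not suffice. Both exponents have the best possible order. The lower bound also holds for tree metrics, where the factor 2 is tight.

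**Key words:** Traveling salesman problem, valid inequalities, extended formulations, integrality gap, lower bounds.

---

An instance of the undirected *Black and White Traveling Salesman Problem* (BWTSP) consists of a complete graph $G=(V,E)$ on $n$ vertices, distances $c$, a partition of $V$ into black vertices $B$ and white vertices $W$, and two bounds $Q$ and $L$. The black vertices divide any Hamiltonian cycle, or *tour*, into *chains*. One seeks a shortest tour in which no chain has more than $Q$ white vertices or length more than $L$. Throughout this article $L=\infty$ and the distances satisfy the triangle inequality.

Ghiani, Laporte and Semet (2006) solve the problem by branch-and-cut in the edge variables. They combine inequalities for the *Traveling Salesman Problem* (TSP) with several classes of cardinality inequalities, each indexed by a set of white vertices. The root bounds they report for $L=\infty$ lie within 4% of the optimum. Muter (2015) adds variables for chains, and Gouveia, Leitner and Ruthmair (2017) add position and distance indices. Bhattacharya, Hu and Kononov (2007) give a $(4-3/(2Q))$-approximation algorithm for $L=\infty$. We know of no published worst-case lower bound for these relaxations beyond those inherited from special cases such as the TSP. For the metric TSP, degree and connectivity constraints already give a gap of at most $3/2$ (Wolsey 1980).

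We show that a gap of 2 survives both kinds of strengthening, new inequalities and new variables, within wide size limits. This holds even when they are used together and the whole TSP polytope is available.

The proof builds on two methods. Inequalities are counted by finding many points whose midpoints are feasible. This is the hiding set method of Kaibel and Weltge (2015), and the closest precedent is the related argument of Kolliopoulos and Moysoglou (2013) for capacitated facility location. Symmetric formulations are reduced to functions of few vertices, as in Yannakakis (1991) and Chan et al. (2016). We also evaluate sampling probabilities at a fractional sample size, as Grigoriev (2001) does for the knapsack problem. Our contribution is a single family of fractional solutions, costing about half the optimum, to which both methods apply.

Section 1 states the result, Section 2 gives the construction, and Section 3 proves the lower bound. Upper bounds are derived in Section 4, and Section 5 concludes.

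## 1. Relaxations and main result

Let $\delta(S)$ be the set of edges with exactly one end in $S$, and write $x(E')=\sum_{e\in E'}x_e$. For $L=\infty$, the basic relaxation of Ghiani, Laporte and Semet consists of $x\ge0$ and

$$x(\delta(v))=2\qquad(v\in V),\tag{1}$$

$$x(\delta(S))\ge2\qquad(\emptyset\ne S\subsetneq V),\tag{2}$$

$$x(\delta(S))\ge2\lceil |S|/Q\rceil\qquad(S\subseteq W).\tag{3}$$

Let $P_{\rm TSP}$ be the convex hull of all tours and $P$ that of the feasible tours. Let $z^*=\min\{cx:x\in P\}$. An inequality in $x$ is *valid* if it holds on $P$.

A *formulation of size $r$* is a polyhedron

$$F=\{(x,y)\in\mathcal A:\ \sigma_j(x,y)\ge0,\ j=1,\dots,r\}$$

whose projection on $x$ contains $P$. Here $\mathcal A$ is an affine space and the $\sigma_j$ are affine functions. We call $F$ *symmetric* if some finite group of affine bijections of $\mathcal A$ permutes the $\sigma_j$ and acts on $x$ as the group of all permutations of $W$. This holds whenever renaming the white vertices merely renames variables and constraints.

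For a formulation $F$ and a family $\mathcal I$ of valid inequalities, define

$$z(F,\mathcal I)=\min\{cx:\ x\in P_{\rm TSP},\ x\text{ satisfies }\mathcal I,\ (x,y)\in F\text{ for some }y\}.\tag{4}$$

Both $F$ and $\mathcal I$ may depend on $(B,W,Q)$, but not on $c$.

Distances are *planar* if they are Euclidean distances between points of the plane. They are *tree distances* if they are path lengths between nodes of a weighted tree. Several vertices may share a location.

**Proposition 1.** Let $0<\varepsilon\le1$, and let $k\ge1024/\varepsilon^2$ and $s\ge k^6$ be integers. There is a triple $(B,W,Q)$ with $Q=2k^3-1$ and $16k^7s\le n\le20k^7s$ that has the following property. For every symmetric formulation $F$ of size at most $2^{n/k^{11}}$ and every family $\mathcal I$ of at most $k^{\varepsilon n/800}$ valid inequalities, there are planar distances, and also tree distances, such that

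$$z^*\ge(2-\varepsilon)\,z(F,\mathcal I)>0 .$$

**Corollary 1.** Fix $0<\varepsilon\le1$. In each of the following cases, the conclusion of Proposition 1 holds for suitable triples with arbitrarily large $n$.

i) $|\mathcal I|\le C^n$ and $F$ is symmetric of size at most $2^{\eta n}$. Here $C$ is any constant, and $Q$ and $\eta>0$ depend only on $C$ and $\varepsilon$.

ii) $|\mathcal I|\le n^{\eta n}$ and $F$ is symmetric of size at most $2^{n^{1-\gamma}}$. Here $\gamma>0$ is any constant, $\eta>0$ depends only on $\gamma$ and $\varepsilon$, and $Q$ grows with $n$.

**Proof.** For i), fix an admissible $k$ with $k^{\varepsilon/800}\ge C$ and let $s$ grow. For ii), fix an integer $j\ge6$ with $11/(7+j)\le\gamma$, set $s=k^j$ and let $k$ grow. Then $k^{7+j}\le n\le k^{8+j}$. □

Case i) covers all cardinality and comb inequalities of Ghiani, Laporte and Semet, even if they are separated exactly. More generally, fix $j$ and consider all valid inequalities whose coefficient on an edge depends only on the colours of its ends and on their membership in $j$ vertex sets. For each choice of sets, the edges fall into a bounded number of classes. The projection of $P$ on the class totals has bounded dimension and polynomially many vertices, so polynomially many inequalities describe it. The whole family is therefore implied by $2^{jn}n^{O(1)}$ valid inequalities.

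On the side of $F$, case i) covers symmetric flow, position-indexed and chain-indexed models, which have polynomially many variables when $Q$ is fixed. An exponential family of constraints on the additional variables is covered when it has a small symmetric equivalent, as connectivity cuts do through flows.

## 2. The instances

Each instance has $N$ clusters, and each cluster is one white vertex short of filling its chains. Since little capacity is spare, a feasible tour must visit almost every cluster twice. A fractional solution will instead bring $K$ white vertices to each cluster with weight about $1/K$.

Fix $\varepsilon,k,s$ as in Proposition 1 and set

$$K=k^3,\quad Q=2K-1,\quad N=4k^4,\quad R=sK,\quad M=R-1,\quad q=\lfloor\varepsilon k\rfloor,\quad g=q(K-1).$$

The hypotheses imply

$$\varepsilon N/8\le g\le\varepsilon N/4,\qquad q\ge16\sqrt k,\qquad M\ge4N^2.\tag{5}$$

### 2.1 Vertices

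We first build a cycle, the *skeleton*, whose vertices are called *fixed*. It has two kinds of chains. A *connector* has $Q$ white vertices. A *block* has $K-1$ white vertices, and its $K$ edges are called *slots*. A block thus has room for $K$ more white vertices.

The skeleton consists of disjoint paths $C_0,C_1,\dots,C_N$, joined in this cyclic order by $N+1$ connectors. For $i\ge1$, the *cluster* $C_i$ is a sequence of $s$ blocks, so it has $s+1$ black vertices and $R$ slots. The path $C_0$ is a sequence of $Ns+q$ blocks. These are divided into $N$ *reservoirs* of $s$ blocks each and $q$ *spare blocks*. One slot of each spare block is designated as its *spare slot*.

Two further sets of white vertices complete $V$. These are a set $U$ of $NM$ *mobile* vertices and a set $Z$ of $NR+N+q$ *hub* vertices. The blocks have room for $2NR+qK$ vertices, and $|U|+|Z|=2NR+q$. Hence

$$Q|B|-|W|=g.\tag{6}$$

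Since $|B|=2Ns+q+N+1$ and $n=2K|B|-g$, we have $4NR\le n\le5NR$. This is the range stated in Proposition 1.

### 2.2 Distances

An *assignment* is a map $\varphi:U\to\{1,\dots,N\}$ taking each value $M$ times. Given $\varphi$, let $S_i$ consist of $\varphi^{-1}(i)$ and the vertices of $C_i$, for $i=1,\dots,N$. It has $s+1$ black and $sQ-1$ white vertices.

Let $p_1,\dots,p_N$ be a Hamiltonian cycle of the $2k^2\times2k^2$ square grid with spacing 2. Place $S_i$ at $p_i$. For $1\le i<N$, place the white vertices of the connector between $C_i$ and $C_{i+1}$ at the midpoint of $p_ip_{i+1}$. Place all remaining vertices, including $Z$, at the midpoint $p_0$ of $p_Np_1$. This defines planar distances $c^\varphi$. The skeleton has length $2N$, and $\|p_i-p_0\|\le6k^2$ for all $i$.

For the tree distances $\bar c^{\,\varphi}$, take a star with $N$ edges of length 1. Place $S_i$ at leaf $i$ and all other vertices at the centre. Then

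$$\bar c^{\,\varphi}\le c^\varphi,\qquad \bar c^{\,\varphi}x=\sum_{i=1}^Nx(\delta(S_i)).$$

**Lemma 1.** Every feasible tour satisfies

$$\sum_{i=1}^Nx(\delta(S_i))\ge4N-2g.\tag{7}$$

Hence $z^*\ge4N-2g$ for both $c^\varphi$ and $\bar c^{\,\varphi}$.

**Proof.** If $x(\delta(S_i))=2$, the tour visits $S_i$ consecutively. Then $s$ chains lie inside $S_i$, and one of them has fewer than $Q$ white vertices. By (6), this happens for at most $g$ indices. For all other indices, $x(\delta(S_i))\ge4$. □

### 2.3 Fractional solutions

A *filling* is a tour obtained by inserting $U\cup Z$ into the slots of the skeleton. Each slot receives nothing, one mobile vertex, or a nonempty path of hub vertices, called a *run*. A filling is feasible if no block receives more than $K$ vertices.

In every random filling below, the hub vertices are assigned to their positions last, by a uniform random bijection. The *profile* of a random filling consists of the probabilities $\alpha_{we}$ that slot $e$ receives $w\in U$ and the probabilities $\beta_e$ that it receives a run.

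**Lemma 2.** The expected incidence vector of a random filling is a fixed affine function $X(\alpha,\beta)$ of its profile.

**Proof.** A connector edge has value 1, and a slot $e$ has value $1-\beta_e-\sum_w\alpha_{we}$. The edge from a fixed vertex $v$ to $w\in U$ has value $\sum_{e\ni v}\alpha_{we}$. The edge from $v$ to a hub vertex has value $\sum_{e\ni v}\beta_e/|Z|$. An edge inside $Z$ has value $(|Z|-\sum_e\beta_e)/\binom{|Z|}2$. All other edges have value 0. □

Fix $\varphi$. For $\mathbf t=(t_1,\dots,t_N)\in\{1,\dots,s\}^N$, define a random filling $H(\mathbf t)$. Each spare slot receives one hub vertex, and the following steps are performed independently for each $i$.

**Step 1.** Select $t_i$ blocks of cluster $i$ uniformly. In each, put a run of $K$ vertices in a uniform slot and leave the other slots empty.

**Step 2.** Select $t_iK-1$ slots of reservoir $i$ uniformly. Put one hub vertex in each of its other slots.

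**Step 3.** Map $\varphi^{-1}(i)$, by a uniform bijection, to the slots of the unselected blocks of cluster $i$ and the selected slots of reservoir $i$.

Step 3 uses $(R-t_iK)+(t_iK-1)=M$ slots. Steps 1 and 2 use $R+1$ hub vertices. The filling is therefore well defined. Each spare block receives one vertex and every other block receives exactly $K$, so $H(\mathbf t)$ is feasible.

For a real number $t$, write $h=tK-1$ and let $x(\varphi,t)=X(\alpha,\beta)$ for the profile in Table 1.

**Table 1** The profile defining $x(\varphi,t)$. Entries not shown are zero.

| Slot $e$ | $\alpha_{we}$ for $\varphi(w)=i$ | $\beta_e$ |
|---|---|---|
| in cluster $i$ | $(R-tK)/(RM)$ | $t/R$ |
| in reservoir $i$ | $h/(RM)$ | $1-h/R$ |
| spare slot | $0$ | $1$ |

The vector $x(\varphi,t)$ is affine in $t$. For $t\in\{1,\dots,s\}$, it is the expectation of $H(t,\dots,t)$ and thus lies in $P$. A run in cluster $i$, or a mobile vertex in reservoir $i$, lengthens the skeleton by $2\|p_i-p_0\|$. All other insertions in $H(\mathbf t)$ cost nothing. Hence, for these integers and therefore for all real $t$,

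$$c^\varphi x(\varphi,t)=2N+2(t+h)\sum_{i=1}^N\|p_i-p_0\|.\tag{8}$$

**Lemma 3.** If $1/K\le t\le1$, then $x(\varphi,t)\in P_{\rm TSP}$.

**Proof.** By convexity it suffices to treat $t=1/K$. Here $h=0$, and the first row of Table 1 reads $\alpha_{we}=1/R$, $\beta_e=1/(KR)$.

Inject the $M$ mobile vertices of each cluster uniformly into its $R$ slots. With probability $1/K$, put one hub vertex in the remaining slot. We call this the *plain rule*. Put one hub vertex in every reservoir slot. At least $q$ hub vertices are left. Divide them into runs for the spare slots, disregarding capacity. This random filling has the required profile. □

## 3. Proof of the lower bound

### 3.1 Inequalities in the edge variables

Given assignments $\varphi$ and $\varphi'$, define a graph $\Gamma$ on $\{1,\dots,N\}$. Distinct indices $i,j$ are adjacent if at least $2N$ mobile vertices $w$ satisfy $\{\varphi(w),\varphi'(w)\}=\{i,j\}$. Let

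$$\lambda=\sum_{D\text{ component of }\Gamma}(|D|\bmod K).$$

We say that $\varphi$ and $\varphi'$ are *far* if $\lambda\le g$, and *close* otherwise.

**Lemma 4.** If $\varphi$ and $\varphi'$ are far and $1/K\le t\le1$, then $\frac12\big(x(\varphi,t)+x(\varphi',t)\big)\in P$.

**Proof.** The claim holds at $t=1$, so we may assume $t=1/K$. We construct a feasible random filling whose profile is the average of the two profiles.

Divide each component of $\Gamma$ into groups of $K$ indices, leaving $\lambda$ indices ungrouped in total. Choose a uniform *leader* in each group. Set $\Delta_i=1-K$ for leaders, $\Delta_i=1$ for the other group members, and $\Delta_i=0$ for ungrouped indices. Each $\Delta_i$ has mean zero, and $\Delta$ sums to zero on every component.

Fix a spanning tree of each component. There is a unique flow on this forest with net inflow $\Delta_i$ at each $i$. It is linear in $\Delta$, so it has mean zero. Its absolute value on any edge is at most the sum of the positive $\Delta_i$, hence at most $N$.

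Start from the fractional allocation

$$\rho_{wi}=\tfrac12\big(\mathbf 1[\varphi(w)=i]+\mathbf 1[\varphi'(w)=i]\big).$$

Suppose a forest edge carries flow $f$ from $i$ to $j$, and that $\nu\ge2N$ vertices $w$ have $\{\varphi(w),\varphi'(w)\}=\{i,j\}$. For each of them, add $f/\nu$ to $\rho_{wj}$ and subtract it from $\rho_{wi}$. After this is done for all forest edges, the allocation is nonnegative, with row sums 1 and column sums $M+\Delta_i$.

The transportation polytope is integral. Given the leaders, the modified allocation is therefore the expectation of a random map $\psi:U\to\{1,\dots,N\}$ with $|\psi^{-1}(i)|=M+\Delta_i$. Averaging over the leaders gives

$$\Pr[\psi(w)=i]=\tfrac12\big(\mathbf 1[\varphi(w)=i]+\mathbf 1[\varphi'(w)=i]\big).\tag{9}$$

Now fill cluster $i$ with $\psi^{-1}(i)$ as follows.

- If $i$ is a leader, it has $R-K$ mobile vertices. Choose a uniform slot to receive a run, and leave the other slots of that block empty. Place the mobile vertices uniformly in the slots of the other blocks.
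- If $i$ is another group member, place its $R$ mobile vertices uniformly in its $R$ slots.
- If $i$ is ungrouped, use the plain rule.

Put one hub vertex in each reservoir slot, and reserve each spare slot for a run.

The runs in the clusters and spare slots must hold the remaining $N+q$ hub vertices. There are at most $N+q$ such runs. A run created by the plain rule has one vertex, and each of the others may have any size from 1 to $K$. Their largest possible total is at least

$$(N-\lambda)+qK=N+q+g-\lambda\ge N+q.$$

Suitable sizes therefore exist, and the resulting filling is feasible.

Given $\psi(w)=i$, the vertex $w$ lies in a uniform slot of cluster $i$. Each cluster slot receives a run with probability $1/(KR)$. By (9), the profile is the required average, and Lemma 2 completes the proof. □

**Lemma 5.** At most a fraction $k^{-\varepsilon n/768}$ of all assignments are close to a given assignment $\varphi$.

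**Proof.** Let $\varphi'$ be close to $\varphi$. The components of $\Gamma$ of size at least $2KN/g$ contribute at most $g/2$ to $\lambda$. Hence there is a set $I$ of $\ell=\lceil g/2\rceil$ indices lying in components of size less than $2KN/g\le4N/q$.

For each $i\in I$, fewer than $2N^2\le M/2$ vertices of $\varphi^{-1}(i)$ are sent by $\varphi'$ outside the component of $i$. Thus at least half of the $\ell M$ vertices of $\varphi^{-1}(I)$ stay in their components.

There are at most $(2N)^N$ choices for $I$ and the partition into components. For each choice, a uniform random function $U\to\{1,\dots,N\}$ has the property just described with probability at most

$$2^{\ell M}(4/q)^{\ell M/2}=(16/q)^{\ell M/2}\le k^{-\varepsilon NM/64},$$

where we used (5). Such a function is an assignment with probability at least $(NM+1)^{-N}$, because $(M,\dots,M)$ is the most likely vector of counts. The fraction of close assignments is therefore at most

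$$\big(2N(NM+1)\big)^N\,k^{-\varepsilon NM/64}.$$

Since $\sqrt M\ge2N\ge256/\varepsilon$, we have

$$2N(NM+1)\le M^2\le2^{2\sqrt M}\le k^{\varepsilon M/128}.$$

The fraction is thus at most $k^{-\varepsilon NM/128}$. Finally, $NM\ge n/6$. □

**Proposition 2.** Let $1/K\le t\le1$, and let $\mathcal I$ contain at most $k^{\varepsilon n/800}$ valid inequalities. Then $x(\varphi,t)$ satisfies $\mathcal I$ for some assignment $\varphi$.

**Proof.** If $x(\varphi,t)$ and $x(\varphi',t)$ violate the same valid inequality, so does their midpoint. By Lemma 4, $\varphi$ and $\varphi'$ are then close. By Lemma 5, each inequality excludes at most a fraction $k^{-\varepsilon n/768}$ of the assignments, so $\mathcal I$ cannot exclude them all. □

### 3.2 Symmetric formulations

We use the following theorem on permutation groups (Dixon and Mortimer 1996, Theorems 5.2A and 5.2B; see also Braun et al. 2017, Lemma 3.2).

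**Lemma 6.** Let $|W|\ge10$ and $1\le d\le|W|/4$. A subgroup of the alternating group on $W$ of index less than $\binom{|W|}d$ contains every even permutation that fixes $J$ pointwise, for some $J\subset W$ with $|J|<d$.

Set $d=\lfloor s/(4K)\rfloor$. For a polynomial $f(t)$, define

$$\Lambda(f)=\pi_0f(1/K)+\sum_{a=2}^d\pi_af(aK),\qquad \pi_a=\frac{(2/K)^a}{aK},\qquad \pi_0=1-\sum_{a=2}^d\pi_a .$$

These weights are positive and sum to 1. Their mean $t_0=\Lambda(t)$ satisfies

$$\frac1K\le t_0\le\frac1K+\sum_{a\ge2}\Big(\frac2K\Big)^a\le\frac1K+\frac8{K^2}.\tag{10}$$

Write $(y)_j=y(y-1)\cdots(y-j+1)$. The next lemma is proved in the Appendix.

**Lemma 7.** Let $a,b,u,v$ be nonnegative integers with sum less than $d$, and let

$$f(t)=(t)_a\,(s-t)_b\,(h)_u\,(R-h)_v,\qquad h=tK-1.\tag{11}$$

Then $\Lambda(f)\ge0$.

**Proposition 3.** Let $F$ be a symmetric formulation of size less than $\binom{|W|}d$. Then $x(\varphi,t_0)$ lies in the projection of $F$ for every assignment $\varphi$.

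**Proof.** We first lift the feasible tours consistently. In each orbit of feasible tours, choose a tour $H$ and a point of $F$ that projects to it. Let $\xi(H)$ be the average of the images of this point under the group elements that fix $H$. Extend $\xi$ to the orbit by the group action.

The nonnegative functions $H\mapsto\sigma_j(\xi(H))$ are then permuted among themselves by the permutations of $W$. The stabilizer of each in the alternating group has index at most the size of $F$. By Lemma 6, each function is invariant under the even permutations that fix pointwise some set $J$ of fewer than $d$ white vertices.

By Lagrange interpolation, there are real numbers $\theta(1),\dots,\theta(s)$ such that $\sum_t\theta(t)f(t)=\Lambda(f)$ for every polynomial $f$ of degree less than $s$. Put $\theta(\mathbf t)=\prod_i\theta(t_i)$ and

$$\hat\xi=\sum_{\mathbf t\in\{1,\dots,s\}^N}\theta(\mathbf t)\,\mathbb E\,\xi(H(\mathbf t)).$$

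The coefficients sum to 1, so $\hat\xi\in\mathcal A$. The profile of $H(\mathbf t)$ is affine in $\mathbf t$, so $\hat\xi$ projects to $x(\varphi,t_0)$. It remains to prove $\sigma_j(\hat\xi)\ge0$ for each $j$.

Fix $j$ and its set $J$. All tours $H(\mathbf t)$ have the same order of black vertices and the same number of white vertices in each chain. We may therefore regard them as bijections from $W$ to one common set of positions. The value $\sigma_j(\xi(H))$ depends only on the restriction $\omega$ of the bijection to $J$ and on its parity. Given $\omega$, both parities are equally likely, since exchanging two hub vertices outside $J$ preserves the distribution. Hence

$$\mathbb E\,\sigma_j(\xi(H(\mathbf t)))=\sum_\omega\kappa(\omega)\Pr\nolimits_{\mathbf t}[\omega],\tag{12}$$

where $\kappa(\omega)\ge0$ does not depend on $\mathbf t$.

Subdivide the event $\omega$ according to the state of each cluster block that contains one of its positions. A state is either "unselected" or "selected, with the run in a given slot". The state determines whether each position of the block holds a particular fixed vertex, a mobile vertex or a hub vertex. In a reservoir, the positions of the slots never change, and a slot used by $\omega$ must be selected exactly when $\omega$ puts a mobile vertex there. In connectors and spare blocks, the kind of vertex at each position is always the same.

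Discard the subevents in which a vertex of $J$ does not match its position. Each remaining subevent requires, for each $i$, that $a$ given blocks be selected and $b$ unselected, and that $u$ given reservoir slots be selected and $v$ unselected. Here $a+b+u+v\le|J|<d$. Including the choice of slots for the runs, this has probability

$$K^{-a}\,\frac{(t_i)_a(s-t_i)_b}{(s)_{a+b}}\cdot\frac{(h_i)_u(R-h_i)_v}{(R)_{u+v}},\qquad h_i=t_iK-1.$$

The uniform bijections must then send the mobile and hub vertices of $J$ to their specified positions. The probability of this does not depend on $\mathbf t$, because the bijections always act on sets of sizes $M$ and $|Z|$.

Thus (12) is a nonnegative combination of products $\prod_if_i(t_i)$, with each $f_i$ of the form (11). By Lemma 7,

$$\sum_{\mathbf t}\theta(\mathbf t)\prod_if_i(t_i)=\prod_i\Lambda(f_i)\ge0.$$

Hence $\sigma_j(\hat\xi)\ge0$. □

### 3.3 Proof of Proposition 1

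We have $d\ge s/(8k^3)\ge n/(160k^{10})>n/k^{11}$. The size of $F$ is therefore less than $2^d\le\binom{|W|}d$.

By Proposition 2, choose $\varphi$ such that $x=x(\varphi,t_0)$ satisfies $\mathcal I$. By Lemma 3 and Proposition 3, $x$ is feasible for (4). By (10), $t_0+(t_0K-1)\le10/K$, so (8) gives

$$\bar c^{\,\varphi}x\le c^\varphi x\le2N(1+60/k).$$

For both sets of distances, $z(F,\mathcal I)\ge2N>0$ by (2). Lemma 1 and (5) now yield

$$\frac{z^*}{z(F,\mathcal I)}\ge\frac{2-\varepsilon/4}{1+60/k}\ge2-\frac\varepsilon4-\frac{120}k>2-\varepsilon.\qquad\square$$

Since the last inequality is strict, the points of the planar instance can be made distinct by a small perturbation.

## 4. Upper bounds

We now show that little room is left in Proposition 1. The first result applies random tour partitioning (Haimovich and Rinnooy Kan 1985) to an assignment of white to black vertices, in the spirit of Bhattacharya, Hu and Kononov (2007). We include it to measure the lower bound.

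**Proposition 4.** Let $x\ge0$ satisfy (1)–(3). For tree distances, $z^*\le2cx$. For any metric, if also $x\in P_{\rm TSP}$, then $z^*\le\frac52cx$.

**Proof.** Let $\tau$ be the optimal TSP value. In both cases $\tau\le cx$. For trees this follows from (2), since $\tau$ is twice the length of the subtree spanning $V$.

For $T\subseteq V$, constraints (1) and (3) give

$$x(\delta(T))+2|T\cap B|\ge x(\delta(T\cap W))\ge2|T\cap W|/Q.$$

By the max-flow min-cut theorem, the capacities $Qx_e/2$ support a flow in which each white vertex sends one unit and each black vertex absorbs at most $Q$. By the triangle inequality and integrality, there is a map $W\to B$ using each black vertex at most $Q$ times, with total distance $A\le Q\,cx/2$. Add dummy white vertices at the black vertices until each is used exactly $Q$ times. Call the enlarged white set $W'$.

Arrange $W'$ in a cycle of length at most $\tau$, using depth-first order in the tree case. Let $Y$ consist of every $Q$th vertex from a uniform random start. Let $\mu$ be the minimum cost of a perfect matching between $Y$ and $B$. Inserting each black vertex after its partner and deleting the dummies gives a feasible tour. Hence $z^*\le\tau+2\,\mathbb E\mu$.

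In a tree, $\mu$ is the sum over its edges of the length times $\big||Y\cap T|-|B\cap T|\big|$, where $T$ is one side of the edge. The set $W'\cap T$ is an interval of the cycle. Thus $|Y\cap T|$ takes at most two consecutive values and has mean $|W'\cap T|/Q$. The expected multiplier is therefore $\big||W'\cap T|-Q|B\cap T|\big|/Q$. The numerator is at most the number of assigned pairs separated by the edge. So $\mathbb E\mu\le A/Q$ and $z^*\le\tau+cx$.

In a general metric, move mass $1/Q$ from each vertex of $W'$ along the cycle to the member of $Y$ fewest steps away, splitting ties equally. Each member of $Y$ receives mass 1. The average number of steps is at most $Q/4$, so by rotational symmetry each cycle edge carries expected mass at most $1/4$. Composing with the map to $B$ gives a fractional perfect matching. So $\mathbb E\mu\le\tau/4+A/Q$ and $z^*\le\frac32\tau+cx$. □

On tree metrics, the worst-case gap of the basic relaxation is therefore exactly 2, and no strengthening covered by Corollary 1 lowers it. The exponents in that corollary also have the right order.

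**Proposition 5.** For every triple $(B,W,Q)$ admitting a feasible tour:

i) some symmetric formulation of size $2^{O(n)}$ projects exactly onto $P$;

ii) some family of $n^{O(n)}$ valid inequalities, together with (1) and $x\ge0$, gives a bound of at least $(1-2/n)z^*$ for all planar distances.

**Proof.** For i), use the dynamic program of Held and Karp (1962), started at a black vertex. A state records the visited set, the last vertex and the number of white vertices since the last black one. The unit flows in this acyclic network form the required formulation.

For ii), include the inequality $c'x\ge z^*(c')$ for the distances $c'$ of every placement of $V$ in $\{0,\dots,n^2\}^2$. Given a planar instance with $z^*>0$, translate and scale it so that $[0,n^2]^2$ is a smallest enclosing axis-parallel square. Then $z^*\ge2n^2$. Rounding the points to the grid changes the cost of any $x\ge0$ satisfying (1) by at most $\sqrt2\,n$. The bound is therefore at least $z^*-2\sqrt2\,n\ge(1-2/n)z^*$. □

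## 5. Conclusions

We have shown that a gap of $2-\varepsilon$ persists for the planar BWTSP under all TSP inequalities, any distance-independent family of $C^n$ edge inequalities, and any distance-independent symmetric formulation of subexponential size. The result is asymptotic and concerns bounds obtained before branching. It does not imply hardness of approximation.

The construction also indicates which cuts are missing. Let $u_b\ge0$ be the unused capacity of the chain following black vertex $b$, so that $\sum_bu_b=Q|B|-|W|$. The argument of Lemma 1 shows that

$$x(\delta(S))+2\sum_{b\in S\cap B}u_b\ge4$$

whenever $S\subsetneq V$ and $|S\cap W|<Q(|S\cap B|-1)$. These constraints imply (7). They escape Proposition 1 because they are exponentially many and also involve additional variables.

Two questions remain open here. The first is whether the symmetry assumption can be weakened. The second is where, between 2 and $5/2$, the worst-case gap of (3) together with $P_{\rm TSP}$ lies for general metrics.

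## Appendix: Proof of Lemma 7

The polynomial $f$ is nonnegative at $1,\dots,s$, and $dK\le s/4$. Only the term $\pi_0f(1/K)$ of $\Lambda(f)$ can therefore be negative. At $t=1/K$ we have $h=0$, so this term vanishes if $u\ge1$. It is nonnegative if $u=0$ and $a\le1$. We may thus assume $u=0$ and $2\le a<d$. Then

$$|f(1/K)|\le\frac{(a-1)!}{K}\,(s)_b\,(R)_v.\tag{13}$$

Now take $t=aK\le s/4$. We have $(aK)_a\ge a!\,K^a$. For $0\le j<d$, both $(s-t-j)/(s-j)$ and $(R-h-j)/(R-j)$ are at least $1-2t/s$. Since $1-y\ge4^{-y}$ on $[0,1/2]$,

$$\frac{(s-t)_b\,(R-h)_v}{(s)_b\,(R)_v}\ge(1-2t/s)^d\ge2^{-4aKd/s}\ge2^{-a}.$$

Consequently

$$\pi_af(aK)\ge\frac{(2/K)^a}{aK}\,a!\,K^a\,2^{-a}\,(s)_b(R)_v=\frac{(a-1)!}{K}\,(s)_b(R)_v.$$

By (13), this term offsets $\pi_0f(1/K)$. □
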